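# A SHORT PROOF OF INPUT-TO-STATE STABILITY FOR RECEDING HORIZON CONTROL WITH AN EXPECTED VALUE COST

Claude

*Autonomous unpublished manuscript*

**Abstract:** This paper gives an elementary proof of a stability theorem of Goulart and Kerrigan. The theorem concerns linear discrete-time systems with compact convex constraints and bounded zero-mean disturbances, controlled by repeatedly minimizing an expected positive definite quadratic cost over affine feedback policies. Under its hypotheses, which include a Riccati terminal cost and a robustly invariant terminal set, the closed loop is input-to-state stable (ISS) on the whole feasible set. We write the cost, up to a constant, as a squared Euclidean norm and apply the triangle inequality to the shifted policy. No regularity of the value function and no ISS-Lyapunov theorem are needed. The resulting estimate has exponential decay and a linear disturbance gain.

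**Keywords:** Predictive Control, Robust Control, Input-to-State Stability, Affine Disturbance Feedback

## 1. INTRODUCTION

This paper revisits the receding horizon control (RHC) law of (Goulart and Kerrigan, 2006; 2008), which minimizes an expected quadratic cost over affine policies that satisfy convex constraints for every disturbance sequence. Theorem 13 of (Goulart and Kerrigan, 2006) states that, with suitable terminal conditions, the closed-loop system is input-to-state stable (ISS). We give a self-contained proof under the same hypotheses.

The original proof shows that the value function is convex and is a Lyapunov function for the undisturbed system. A separate result turns such convex functions into ISS-Lyapunov functions, and a lemma of (Jiang and Wang, 2001) then gives ISS. The proof also draws on the equivalence of state and disturbance feedback policies from (Goulart *et al.*, 2006).

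The closest later result is (McAllister and Mohajerin Esfahani, 2024, Thm. 3.4). It covers distributionally robust costs, for convex disturbance sets with non-empty interior, and gives exponential decay with a gain of class $\mathcal K$. Its proof uses the affine dependence of the shifted policy on the disturbance, as ours does. It combines this with a lemma identifying the control law on the terminal set and with estimates from an expected performance analysis. Shifted candidates are also used to prove ISS for nominal costs in (Sieber *et al.*, 2021).

Here we treat the state and the policy together as one vector, whose norm is determined by the cost. Shifting this vector shortens it, the disturbance moves it by a proportional amount, and re-optimizing cannot lengthen it. The triangle inequality then gives a scalar linear recursion, from which the theorem follows with explicit constants.

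The ingredients have earlier sources. Completion of squares with the Riccati equation is classical, as is the shift argument (Mayne *et al.*, 2000; Goulart *et al.*, 2006). Disturbance feedback added to a fixed gain, with a sum-of-squares cost, appears in (Wang *et al.*, 2008; 2009). The square root of the value function is used as an ISS-Lyapunov function for nominal input-constrained control in (Liao-McPherson *et al.*, 2020), where it is Lipschitz continuous. In the present setting it can be discontinuous (Example 6), so we estimate the shifted vector instead. None of these works is needed for the proofs below.

*Notation:* We write $\|x\|_A^2 := x'Ax$ and $\|x\|^2 := x'x$. The null space and trace of $A$ are $\mathcal N(A)$ and $\operatorname{tr}(A)$, the linear hull of $W$ is $\operatorname{lin}W$, and $\mathbb E$ denotes expectation. The classes $\mathcal K$ and $\mathcal{KL}$ have their usual meanings.

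## 2. SETTING AND ASSUMPTIONS

The system to be controlled is

$$x^+ = Ax + Bu + w, \tag{1}$$

with measured state $x\in\mathbb R^n$, input $u\in\mathbb R^m$ and $(A,B)$ stabilizable. The following assumptions, including **A1**, are those of (Goulart and Kerrigan, 2006) and hold throughout.

The disturbance lies in a compact set $W$ with the origin in its relative interior. Thus, with $L:=\operatorname{lin}W$, there is an $r>0$ such that

$$\{w\in L \mid \|w\|\le r\}\subseteq W. \tag{2}$$

The disturbances are independent and identically distributed, with zero mean and a covariance $C_w$ satisfying $\mathcal N(C_w)\cap L=\{0\}$. The constraint set $Z\subset\mathbb R^n\times\mathbb R^m$ and the terminal set $X_f\subset\mathbb R^n$ are convex and compact, each with the origin in its interior. The weights $Q$, $R$ and $P$ are positive definite.

**A1 (Terminal Conditions)** With $\Psi:=R+B'PB$ and $K:=-\Psi^{-1}B'PA$, the Riccati equation $P=Q+A'PA-K'\Psi K$ holds. For all $x\in X_f$ and $w\in W$,

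$$(x,Kx)\in Z,\qquad (A+BK)x+w\in X_f. \tag{3}$$

Expanding both sides and using $B'PA=-\Psi K$ shows that, for all $x$ and $u$,

$$\|x\|_Q^2+\|u\|_R^2+\|Ax+Bu\|_P^2=\|x\|_P^2+\|u-Kx\|_\Psi^2. \tag{4}$$

*Definition 1. (ISS).* A system $x^+=f(x,w)$ is *ISS with region of attraction* $\mathcal X$ if there are $\beta\in\mathcal{KL}$ and $\gamma\in\mathcal K$ such that every solution with $x(0)\in\mathcal X$ and disturbances in $W$ remains in $\mathcal X$ and satisfies

$$\|x(k)\|\le\beta(\|x(0)\|,k)+\gamma\Big(\max_{0\le j<k}\|w(j)\|\Big),\qquad k\ge0.$$

An empty maximum is taken to be zero.

## 3. AFFINE POLICIES AND THE CONTROL LAW

Fix a horizon $N\ge1$. Predictions start at $x_0=x$ and obey $x_{i+1}=Ax_i+Bu_i+w_i$. A policy $(\mathbf M,\mathbf v)$ selects the inputs

$$u_i=v_i+\sum_{j<i}M_{i,j}w_j,\qquad 0\le i<N. \tag{5}$$

It is *admissible* at $x$ if, for all $(w_0,\dots,w_{N-1})\in W^N$,

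$$(x_i,u_i)\in Z\quad(0\le i<N),\qquad x_N\in X_f. \tag{6}$$

Let $X_N$ be the set of states at which an admissible policy exists. For $x\in X_N$, let $V_N^*(x)$ be the minimum over admissible policies of

$$V_N(x,\mathbf M,\mathbf v):=\mathbb E\Big[\|x_N\|_P^2+\sum_{i=0}^{N-1}\big(\|x_i\|_Q^2+\|u_i\|_R^2\big)\Big],$$

and let $\mu_N(x)$ be the first input of a minimizer. Proposition 2 shows that these are well defined. The closed-loop system is

$$x^+=Ax+B\mu_N(x)+w. \tag{7}$$

It is convenient to measure inputs relative to the gain $K$. A *plan* is a triple $z=(x,g,D)$, consisting of an initial state $x$, vectors $g_i\in\mathbb R^m$ and $m\times n$ matrices $D_{i,j}$ with rows in $L$. It selects the inputs

$$u_i=Kx_i+g_i+\sum_{j<i}D_{i,j}w_j,\qquad 0\le i<N, \tag{8}$$

and is *admissible* if (6) holds on $W^N$.

For fixed $x$, the forms (5) and (8) describe the same input maps on $W^N$. In either form $x_i$ is affine in $w_0,\dots,w_{i-1}$, so the term $Kx_i$ can be absorbed or extracted. Projecting the rows of $D_{i,j}$ orthogonally onto $L$ does not change its action on $W$. We may therefore optimize over plans.

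## 4. THE EXPECTED COST AS A NORM

On the vector space of plans, define $|z|\ge0$ by

$$|z|^2:=\|x\|_P^2+\sum_{i}\|g_i\|_\Psi^2+\sum_{j<i}\operatorname{tr}(D_{i,j}'\Psi D_{i,j}C_w). \tag{9}$$

This is a Euclidean norm. Indeed, every term is a nonnegative quadratic form, and a vanishing trace term gives $D_{i,j}C_w=0$, which puts the rows of $D_{i,j}$ in $\mathcal N(C_w)\cap L=\{0\}$.

Since the disturbances are independent with zero mean,

$$|z|^2=\|x\|_P^2+\sum_{i=0}^{N-1}\mathbb E\|u_i-Kx_i\|_\Psi^2. \tag{10}$$

In particular, every admissible plan satisfies

$$|z|\le b,\qquad b^2:=\max_{(x,u)\in Z}\|x\|_P^2+N\max_{(x,u)\in Z}\|u-Kx\|_\Psi^2. \tag{11}$$

*Proposition 2. (Cost of a Plan).* The expected cost of a plan $z$ is $|z|^2+N\operatorname{tr}(PC_w)$. Each $x\in X_N$ is the initial state of a unique optimal plan $z^*(x)$, namely the admissible one of least norm.

**PROOF.** As $w_i$ is independent of $(x_i,u_i)$ and has zero mean,

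$$\mathbb E\|x_{i+1}\|_P^2=\mathbb E\|Ax_i+Bu_i\|_P^2+\operatorname{tr}(PC_w).$$

Hence (4) gives

$$\mathbb E\big[\|x_i\|_Q^2+\|u_i\|_R^2+\|x_{i+1}\|_P^2-\|x_i\|_P^2\big]=\mathbb E\|u_i-Kx_i\|_\Psi^2+\operatorname{tr}(PC_w).$$

Summing over $i$ and using (10) proves the first claim. For each disturbance sequence, the predicted states and inputs are affine in $z$. The admissible plans starting at $x\in X_N$ therefore form a non-empty closed convex set, which has a unique point of least norm. □

## 5. THE SHIFTED PLAN

Let $z=(x,g,D)$ be a plan with first input $u_0=Kx+g_0$. For $w\in L$, define

$$z^w:=(Ax+Bu_0+w,\;g^+,\;D^+),$$

$$g_i^+:=g_{i+1}+D_{i+1,0}\,w,\qquad D_{i,j}^+:=D_{i+1,j+1}\qquad(i\le N-2),$$

with $g_{N-1}^+:=0$ and $D_{N-1,j}^+:=0$. This plan continues $z$ after the disturbance $w$ has occurred, and ends with one step of the feedback $K$.

*Proposition 3. (Shift).* If $z$ is admissible and $w\in W$, then

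1. $z^w$ is admissible;
2. $|z^0|^2\le|z|^2-\|x\|_Q^2$;
3. $|z^w-z^0|\le(b/r)\|w\|$.

**PROOF.** *Part 1.* Let $x_i,u_i$ be the predictions of $z$ under $(w,w_0,\dots,w_{N-2})\in W^N$. Under $(w_0,\dots,w_{N-1})\in W^N$, the plan $z^w$ produces the pairs $(x_1,u_1),\dots,(x_{N-1},u_{N-1})$, which lie in $Z$, and reaches $x_N\in X_f$. It then applies $Kx_N$, so the remaining two constraints hold by (3).

*Part 2.* When $w=0$, the blocks $g^+,D^+$ are obtained from $g,D$ by deleting $g_0$ and the $D_{i,0}$, relabelling, and appending zeros. Thus (9) and (4) give

$$|z^0|^2-|z|^2\le\|Ax+Bu_0\|_P^2-\|x\|_P^2-\|g_0\|_\Psi^2=-\|x\|_Q^2-\|u_0\|_R^2.$$

*Part 3.* For $w\ne0$, put $e:=rw/\|w\|$, so that $\pm e\in W$ by (2). Since $z^w$ is affine in $w$,

$$z^w-z^0=\frac{\|w\|}{2r}\,(z^{e}-z^{-e}).$$

Both $z^{e}$ and $z^{-e}$ have norm at most $b$, by part 1 and (11). □

## 6. STABILITY OF THE CLOSED LOOP

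Choose $\rho>0$ such that $\{x\mid\|x\|_Q\le\rho\}\subseteq X_f$. Then choose $a>1$ with $a\ge b/\rho$ and $P\preceq a^2Q$, and set $\lambda:=\sqrt{1-a^{-2}}\in(0,1)$.

*Theorem 4. (ISS of the RHC Law).* Under the assumptions of Section 2, including **A1**, the system (7) is ISS with region of attraction $X_N$. More precisely, for every $x(0)\in X_N$, every disturbance sequence in $W$ and every $k\ge0$,

$$\|x(k)\|_Q\le a\lambda^k\|x(0)\|_Q+\frac br\sum_{j=0}^{k-1}\lambda^{k-1-j}\|w(j)\|. \tag{12}$$

The constraints (6) are met at every time and for every disturbance sequence in $W$ if and only if $x(0)\in X_N$. In that case $(x(k),\mu_N(x(k)))\in Z$ for all $k$.

**PROOF.** For $x\in X_N$, let $U(x):=|z^*(x)|$. We first note that

$$\|x\|_Q\le U(x)\le a\|x\|_Q. \tag{13}$$

The lower bound follows from part 2 of Proposition 3. If $x\in X_f$, then $(x,0,0)$ is admissible by (3) and optimal by (9), so $U(x)=\|x\|_P\le a\|x\|_Q$. If $x\notin X_f$, then $U(x)\le b\le a\rho\le a\|x\|_Q$.

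Now let $z:=z^*(x)$ and $w\in W$. The plan $z^w$ is admissible and starts at the successor state $x^+$ in (7), so $x^+\in X_N$. Optimality, the triangle inequality, Proposition 3 and (13) give

$$
\begin{aligned}
U(x^+)\le|z^w|&\le|z^0|+|z^w-z^0|\\
&\le\sqrt{U(x)^2-\|x\|_Q^2}+\frac br\|w\|\\
&\le\lambda U(x)+\frac br\|w\|.
\end{aligned}
$$

Iterating this inequality and applying (13) at both ends proves (12). If $q_1^2$ and $q_2^2$ are the smallest and largest eigenvalues of $Q$, with $q_1,q_2>0$, then Definition 1 holds with

$$\beta(s,k)=\frac{aq_2}{q_1}\lambda^ks,\qquad\gamma(s)=\frac{b}{rq_1(1-\lambda)}\,s.$$

Finally, a solution starting in $X_N$ stays there. At each time the controller therefore selects a policy satisfying (6), and the case $i=0$ gives $(x(k),\mu_N(x(k)))\in Z$. If $x(0)\notin X_N$, then by the definition of $X_N$ no policy (5) satisfies (6) for all disturbances at time zero. □

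*Remark 5.* The proof shows that $X_f\subseteq X_N$ and that $\mu_N(x)=Kx$ on $X_f$. The origin is thus an interior equilibrium of the undisturbed system, and the closed loop is linear near it. Since $x(0)=0$ gives $x(1)=w(0)$, no gain smaller than linear is possible when $W\ne\{0\}$.

The function $U=(V_N^*-V_N^*(0))^{1/2}$ was never assumed to be continuous. The following example shows that it need not be.

*Example 6.* Let $\mathbb B$ be the closed unit disc in $\mathbb R^2$ and $p:=(1,0)'$. Take $N=1$, $A=0$, $B=p/4$, $Q=P=I$ and $R=1$, so that $K=0$ and $\Psi=17/16$. Let $w$ be uniform on $W=\frac14\mathbb B$, let $X_f=\frac12\mathbb B$, and let $Z$ be the convex hull of

$$(\mathbb B\times\{1\})\;\cup\;(\tfrac12\mathbb B\times[-1,1])\;\cup\;\{(p,0)\}.$$

All the assumptions hold, and $X_1=\mathbb B$. A unit vector $x\neq p$ is an extreme point of $\mathbb B$, so $(x,u)\in Z$ forces $u=1$, and $U(x)^2=33/16$. At $p$ the input $u=0$ is admissible, and $U(p)^2=1$. Hence both $V_1^*$ and $\mu_1$ are discontinuous at $p$.

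## 7. CONCLUSIONS

Under the hypotheses of (Goulart and Kerrigan, 2006), input-to-state stability of the expected cost RHC law follows from the Riccati identity, the shifted policy and the triangle inequality. The argument covers the entire feasible set and gives exponential decay with a linear disturbance gain. Convexity of the constraints is used only to make the optimal plan unique, and the disturbance set need not be convex.
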